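# Monotone Norms in Goal Programming: Symmetry and the Size of Optimal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior-point methods for Goal Programming need a description of the monotone norm that aggregates the deviations. We study how large this description must be, in the worst case, for norms invariant under a group $G$ of permutations of the goals.

For every $G$, the number of orbits of linear inequalities needed for relative error $\varepsilon$ lies between two Hellinger packing numbers of the simplex modulo $G$, both at scales of order $\sqrt\varepsilon$. For $n$ interchangeable individuals with a fixed number $k$ of goals each, this gives linear models of size $n^{O(\varepsilon^{-k/2})}$. For small $\varepsilon$ and $n\ge\varepsilon^{-k}$ the order of the exponent is optimal, even if semidefinite or nonconvex quadratic constraints are allowed. For symmetric norms, the known exponent $1/\varepsilon$ is thus replaced by the optimal $1/\sqrt\varepsilon$. Finally, a family of transitive groups admits models of polynomial size at every fixed accuracy if and only if its members contain the even permutations of individuals with boundedly many goals each.

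**Keywords:** Goal Programming, Monotone norms, Ordered weighted sums, Extended formulations, Hellinger distance, Permutation groups.

## 1 Introduction

### 1.1 The Aggregating Norm

In Non-Preemptive Goal Programming, a decision $x\in K$ misses $m$ targets by amounts $d_1(x),\dots,d_m(x)\ge0$, and one solves

$$\inf_{x\in K}\ \gamma(d_1(x),\dots,d_m(x)). \tag{1}$$

Here $\gamma$ is a *monotone* norm, that is, $\gamma(u)\le\gamma(v)$ whenever $0\le u\le v$.

Carrizosa and Fliege [5] gave a duality theory and an interior-point scheme for (1) with arbitrary $\gamma$. The scheme requires a self-concordant barrier for the unit ball of $\gamma$, which they construct case by case. They also observe that the most efficient algorithms become available when the problem can be written with linear inequalities or self-scaled cones.

This leaves open how far such formulations reach. Without assumptions on $\gamma$, linear formulations of exponential size may be needed even at constant accuracy [24]. In applications, however, some goals are interchangeable, so that $\gamma(gu)=\gamma(u)$ for all $g$ in a group $G$ of permutations. We ask which symmetries make *every* invariant monotone norm cheap to model, and what the price of accuracy then is.

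### 1.2 Examples

**Anonymous goals.** If $G$ is the full symmetric group $S_m$, the norm is called *symmetric*. The basic examples are the ordered weighted sums with nonincreasing nonnegative weights, which have small linear formulations [19]. One such sum approximates any symmetric norm within a factor $O(\log m)$ [20]; see [13] for a recent use. For a factor $1+\varepsilon$, Andoni et al. [1] take the maximum of $m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ of them. Chakrabarty and Swamy [6] obtain an exponent of order $1/\varepsilon$, the best of which we are aware. Nets in the class of symmetric norms were studied by Rudelson [24] and subsequently by K. Tikhomirov.

**Several criteria per individual.** Suppose that each of $n$ customers, regions or scenarios has $k$ goals, such as cost and delay, or under- and over-achievement. Then $m=nk$, the deviation vector is $u=(u_1,\dots,u_n)$ with $u_i\in\mathbb R^k_+$, and $S_n$ permutes the $u_i$. We call this group $S_{n,k}$, and its subgroup of even permutations of the individuals $A_{n,k}$. An invariant norm may couple the criteria arbitrarily. It need not be a composition of simpler norms.

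**Hierarchies and networks.** Goals may be grouped into interchangeable departments, or indexed by the periods of a cyclic plan. In multifacility location they are indexed by pairs of facilities, and renaming the facilities permutes them. All these groups are *transitive*: any goal can be mapped to any other.

Our aim is to treat these situations by one method. Section 2 attaches to each deviation vector the shares that the goals contribute to its norm, and relates them to the Hellinger distance. Section 3 deduces bounds valid for every group. In Section 4 we show that, for fixed $k$, small $\varepsilon$ and $n\ge\varepsilon^{-k}$, the worst-case model size for $S_{n,k}$ is $n^{\Theta(\varepsilon^{-k/2})}$. Section 5 classifies the families of transitive groups that admit polynomial models. All lower bounds concern the size of a description of $\gamma$; they do not exclude methods that use $\gamma$ only through an oracle.

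## 2 Share Vectors and their Properties

Throughout, $G$ is a group of permutations of the $m$ coordinates and $\gamma$ is a $G$-invariant monotone norm. The Euclidean norm is denoted by $\|\cdot\|$. Since deviations are nonnegative, we put

$$B=\{u\in\mathbb R^m_+\mid \gamma(u)\le1\},\qquad B^\circ=\{y\in\mathbb R^m_+\mid y^\top u\le 1\ \ \forall u\in B\},\qquad S=\{z\in\mathbb R^m_+\mid \|z\|=1\}.$$

These three sets are $G$-invariant.

**Definition 1** *Let $\rho_G(z,z')=\min_{g\in G}\|z-gz'\|$. A set is* $\delta$-separated *if $\rho_G(z,z')\ge\delta$ for any two distinct members. The* packing number *$P_G(\delta)$ is the largest cardinality of a $\delta$-separated subset of $S$.*

The function $\rho_G$ satisfies the triangle inequality, and for $z,z'\in S$,

$$\max_{g\in G}z^\top gz'=1-\tfrac12\rho_G(z,z')^2. \tag{2}$$

The points of $S$ are the componentwise square roots of probability vectors. Thus $\rho_G$ is the (unnormalized) Hellinger distance modulo $G$.

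**Property 1** *For each $u\ge0$ there is $w\in B^\circ$ with $w^\top u=\gamma(u)$.*

**Proof:** By monotonicity, $v\mapsto\gamma(|v|)$ is a norm invariant under sign changes. Take a subgradient of it at $u$ and replace its components by their absolute values. □

If $\gamma(u)=1$, the numbers $w_iu_i$ add up to one. We regard them as the *shares* of the goals in the overall deviation. Every probability vector arises in this way.

**Property 2** (Lozanovskii [15]) *For each $z\in S$ there are $v\in B$ and $y\in B^\circ$ with $v_iy_i=z_i^2$ for all $i$.*

**Proof:** Let $I=\{i\mid z_i>0\}$, and let $v$ solve

$$\max_{v\in B}\ \sum_{i\in I}z_i^2\ln v_i. \tag{3}$$

Since $B$ is compact and contains a positive vector, $v$ exists and is positive on $I$. Put $y_i=z_i^2/v_i$ on $I$ and $y_i=0$ elsewhere. The optimality condition of (3) reads $y^\top u\le y^\top v=1$ for all $u\in B$. □

The next inequality says that a weight vector is nearly tight at every point with nearly the same shares. It involves neither $m$ nor the shape of $B$.

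**Property 3** *Let $z,v,y$ be as in Property 2. Let $u\in B$ and $w\in B^\circ$ satisfy $w^\top u=1$, and put $z'_i=\sqrt{w_iu_i}$. Then*

$$(gy)^\top u\ \ge\ (z'^\top gz)^2\qquad\forall g\in G.$$

**Proof:** Since $gv\in B$, we have $0\le w^\top gv\le1$. The Cauchy–Schwarz inequality gives

$$(gy)^\top u\ \ge\ \big((gy)^\top u\big)\big(w^\top gv\big)\ \ge\ \Big(\sum_i\sqrt{(gy)_i\,u_i\,w_i\,(gv)_i}\Big)^2=(z'^\top gz)^2. \qquad\square$$

**Remark 4** Odell and Schlumprecht [18] used (3) to compare the unit spheres of different normed lattices. Approximating a convex body within $\varepsilon$ from a net at scale $\sqrt\varepsilon$ goes back to Dudley [8]; see [17] for the dependence on the dimension. What matters here is that Property 3 loses no factor depending on $m$ and commutes with $G$. It therefore remains useful when $S$ modulo $G$ is far smaller than $S$.

## 3 The Modelling Problem and its Size

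For $y\ge0$, the *ordered sum* with weights $y$ is $\varphi_y(u)=\max_{g\in G}(gy)^\top u$. The constraint $\varphi_y(u)\le1$ is one orbit of linear inequalities. For $G=S_m$ these functions are the usual ordered weighted sums.

**Definition 2** *An* $\varepsilon$-approximation of $\gamma$ with $L$ pieces *is a maximum $\hat\gamma$ of $L$ ordered sums such that $\hat\gamma\le\gamma\le(1+\varepsilon)\hat\gamma$ on $\mathbb R^m_+$.*

**Definition 3** *A set $M\subseteq\mathbb R^m$ has* size at most $N$ *if $N\ge m$ and*

$$M=\{u\mid \exists\,\xi\in\mathbb R^{N-m}:\ q_i(u,\xi)\ge0,\ i=1,\dots,N\}$$

*for real polynomials $q_i$ of degree at most two. It is an* $\varepsilon$-model *of $\gamma$ if $B\subseteq M\cap\mathbb R^m_+\subseteq(1+\varepsilon)B$. The model is* linear *if all $q_i$ are affine.*

No convexity is required in Definition 3, so binary variables are allowed. A self-scaled cone is the set of squares of a Euclidean Jordan algebra [11]. Membership in such a cone of dimension $D$ can therefore be written with $D$ new variables and $2D$ quadratic inequalities. Hence lower bounds for models apply to second-order cone, semidefinite and all other self-scaled formulations.

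**Theorem 5** *Let $G$ be any permutation group and let $0<\varepsilon\le1$. Then,*

1. *Every $G$-invariant monotone norm has an $\varepsilon$-approximation with at most $P_G(\sqrt{\varepsilon/2})$ pieces.*

2. *Every $\varepsilon$-approximation of the Euclidean norm has at least $P_G(3\sqrt\varepsilon)$ pieces.*

**Proof:** Let $\delta=\sqrt{\varepsilon/2}$ and let $Z\subseteq S$ be a maximal $\delta$-separated set. For $z\in Z$ take $y(z)$ from Property 2, and put $\hat\gamma=\max_{z\in Z}\varphi_{y(z)}$. All vectors $gy(z)$ lie in $B^\circ$, so $\hat\gamma\le\gamma$.

Now let $u\ge0$ with $\gamma(u)=1$. Take $w$ from Property 1 and define $z'\in S$ as in Property 3. By maximality of $Z$ and (2), there are $z\in Z$ and $g\in G$ with $z'^\top gz\ge1-\delta^2/2$. Property 3 yields

$$\hat\gamma(u)\ge(1-\delta^2/2)^2\ge1-\varepsilon/2\ge1/(1+\varepsilon),$$

which proves Part 1.

For Part 2, each piece $\varphi_y$ satisfies $y^\top y\le\varphi_y(y)\le\|y\|$, so $\|y\|\le1$. Each $z\in S$ has a piece with $\varphi_y(z)\ge1/(1+\varepsilon)$, and then $\rho_G(z,y)^2\le2-2/(1+\varepsilon)<2\varepsilon$. Two points served by the same piece are at distance less than $2\sqrt{2\varepsilon}<3\sqrt\varepsilon$. The members of a $3\sqrt\varepsilon$-separated set thus need distinct pieces. □

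Up to a factor 18 in $\varepsilon$, no invariant monotone norm needs more pieces than the least squares criterion. Moreover, the set $Z$ does not depend on $\gamma$. Once $Z$ is known, each piece is obtained from one concave maximization (3).

The Euclidean norm itself has a very small model, so Part 2 says nothing about model size. For this we count, as was done for linear and semidefinite formulations in [4, 22, 24]. The next lemma follows Goldberg and Jerrum [9], and uses two known facts.

* An existential formula with $\ell$ quantified and $\nu$ free real variables, built from $s$ polynomials of degree at most $d\ge2$, is equivalent to a quantifier-free formula in $(sd)^{O((\ell+1)(\nu+1))}$ polynomials of degree $d^{O(\ell+1)}$ [2, Theorem 14.16].
* Any $t$ polynomials of degree at most $\Delta\ge1$ in $\nu$ variables have at most $(8e\Delta t)^\nu$ sign vectors in $\{-,0,+\}^t$ [9, 27].

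**Lemma 6** *Let $U\subset\mathbb R^m$ be finite. If every subset of $U$ equals $U\cap M$ for some set $M$ of size at most $N$, then $|U|=O(N^8)$, with an absolute constant.*

**Proof:** Such a set $M$ is given by $\nu\le4N^3$ coefficients. For fixed $u$, the statement $u\in M$ is an existential formula in these coefficients, with $\ell\le N$, $s=N$ and $d=3$. It is therefore decided by the signs of $2^{O(N^5)}$ polynomials of degree $2^{O(N)}$. Collecting these for all $u\in U$, we get

$$2^{|U|}\le\big(|U|\,2^{O(N^5)}\big)^{4N^3}.$$

Thus $|U|\le4N^3\log_2|U|+O(N^8)$, and the claim follows from $\log_2|U|\le2\sqrt{|U|}$. □

**Theorem 7** *There is an absolute constant $c>0$ such that, for every $G$ and $0<\varepsilon\le1/9$, some $G$-invariant monotone norm has no $\varepsilon$-model of size less than $c\,P_G(3\sqrt\varepsilon)^{1/8}$.*

**Proof:** Let $Z\subseteq S$ be a largest $3\sqrt\varepsilon$-separated set and let $a=1-9\varepsilon/2$. For $A\subseteq Z$ define the invariant monotone norm

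$$\gamma_A(u)=\max\big(\{a\|u\|\}\cup\{\varphi_z(|u|)\mid z\in A\}\big).$$

By (2), $\gamma_A(z)=1$ for $z\in A$, whereas $\gamma_A(z)=a$ for $z\in Z\setminus A$. Since $1/a>1+\varepsilon$, an $\varepsilon$-model of $\gamma_A$ contains $z/a$ if and only if $z\notin A$. If all $\gamma_A$ have $\varepsilon$-models of size at most $N$, Lemma 6 applied to $U=Z/a$ gives $|Z|=O(N^8)$. □

## 4 The Optimal Exponent for Anonymous Individuals

In this section $G=S_{n,k}$ with $n\ge2$. Positive constants depending only on $k$ are written $c_k,C_k,\varepsilon_k$, and may change from one statement to the next.

Modulo $G$, a vector is a cloud of $n$ points in $\mathbb R^k$, and $\rho_G$ is a quadratic transportation distance. For clouds in a fixed cube, the entropy exponent $k$ is known, see [14]. Here about $\ln n$ scales occur together, and we must avoid any further logarithmic loss. We use two classical results.

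* There is an absolute constant $C$ such that, for all $h\ge1$ and $0<\eta\le1$, the nondecreasing sequences in $[0,1]^h$ can be split into at most $e^{C/\eta}$ classes, with $\frac1h\sum_i(t_i-t_i')^2\le\eta^2$ within each class [26, Theorem 2.7.5].
* There is a surjection $\psi:[0,1]\to[0,1]^k$ with $\|\psi(t)-\psi(t')\|\le\lambda_k|t-t'|^{1/k}$ for some constant $\lambda_k$ [16].

**Lemma 8** *For $0<\delta\le1$ one has $\ln P_G(\delta)\le C_k\,\delta^{-k}\ln n$.*

**Proof:** Fix $0<\theta\le1$. Consider first a cloud of $h$ points in $[0,1]^k$. Write it as $\psi(t_1),\dots,\psi(t_h)$ with $t_1\le\dots\le t_h$, and define its *type* as the class of this sequence for $\eta=\theta^k$. There are at most $e^{C\theta^{-k}}$ types. By Jensen's inequality, two clouds of the same type satisfy

$$\sum_i\|\psi(t_i)-\psi(t_i')\|^2\le\lambda_k^2\sum_i|t_i-t_i'|^{2/k}\le\lambda_k^2\,h\,\theta^2. \tag{4}$$

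Now let $z=(z_1,\dots,z_n)\in S$ and $J=\lceil\log_4n\rceil$. Individual $i$ has *level* $j\in\{0,\dots,J-1\}$ if $2^{-j-1}<\|z_i\|_\infty\le2^{-j}$, and level $J$ if $\|z_i\|_\infty\le2^{-J}$. Let $n_j$ be the number of individuals of level $j$. From $\|z\|=1$ and $n\le4^J$ we obtain

$$\sum_{j=0}^J4^{-j}n_j\le5. \tag{5}$$

Put $s_j=\lceil\theta^24^j/(J+1)\rceil$ and $q_j=\lfloor n_j/s_j\rfloor$. Keep $q_js_j$ individuals of level $j$ and discard the others. At most $\theta^24^j/(J+1)$ are discarded at level $j$, each of squared norm at most $k4^{-j}$. The discarded part of $z$ thus has squared norm at most $k\theta^2$.

The *code* of $z$ consists of $(q_0,\dots,q_J)$ and, for each $j$ with $q_j>0$, the type of the kept cloud of level $j$ multiplied by $2^j$. By (5), $\sum_jq_j\le5(J+1)/\theta^2$, so there are at most $(6e/\theta^2)^{J+1}$ choices for the $q_j$. The number of codes is therefore at most

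$$\big(6e\,\theta^{-2}\,e^{C\theta^{-k}}\big)^{J+1}. \tag{6}$$

Suppose that $z$ and $z'$ have the same code. Match their kept individuals level by level as in (4), and their discarded individuals arbitrarily. Then (4) and (5) give

$$\rho_G(z,z')^2\le(5\lambda_k^2+4k)\,\theta^2 .$$

For $\theta=\frac12\delta\,(5\lambda_k^2+4k)^{-1/2}$, the members of a $\delta$-separated set thus have different codes. The claim follows from (6). □

For the converse we spread a binary code over many scales. A multiscale construction at a coarser resolution appears in [12].

**Lemma 9** *If $0<\varepsilon\le\varepsilon_k$ and $n\ge\varepsilon^{-k}$, then $\ln P_G(3\sqrt\varepsilon)\ge c_k\,\varepsilon^{-k/2}\ln n$.*

**Proof:** Put

$$r=\Big\lfloor\frac1{24\sqrt{k\varepsilon}}\Big\rfloor,\qquad \Gamma=\Big\{1,1+\frac1r,\dots,2-\frac1r\Big\}^k,\qquad J=\lfloor\log_{16}\sqrt n\rfloor+1,\qquad D=Jr^k .$$

Let $\sigma\in\{0,1\}^D$ be indexed by the pairs $(j,p)$ with $0\le j<J$ and $p\in\Gamma$. Define $z^\sigma$ by giving, for each such pair, $16^j$ individuals the vector

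$$4^{-j}\Big(p+\frac{\sigma_{jp}}{2r}\,e_1\Big)\in4^{-j}[1,2]^k, \tag{7}$$

where $e_1$ is the first unit vector. This takes at most $\frac{16}{15}r^k\sqrt n\le n$ individuals, because $r^k\le\sqrt n/24$. The remaining individuals receive $0$.

Suppose that $\sigma_{jp}\ne\sigma'_{jp}$. Then (7) is at distance at least $4^{-j}/(2r)$ from the vector of every individual in $z^{\sigma'}$. Indeed, the vectors with the same $j$ are other points of a lattice with this spacing. For all remaining vectors, the first coordinate differs by at least $4^{-j}/2$. Under any matching, the $16^j$ copies of (7) therefore contribute at least $1/(4r^2)$ to the squared distance. Hence

$$\rho_G(z^\sigma,z^{\sigma'})^2\ge\frac{\|\sigma-\sigma'\|_1}{4r^2}.$$

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all words. Greedy selection thus gives at least $e^{D/8}$ words at mutual distance at least $D/4$.

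Each $\|z^\sigma\|^2$ is a positive multiple of $1/(4r^2)$ not exceeding $4kD$. It takes at most $16kDr^2\le16kD^3$ values, so at least $e^{D/8}/(16kD^3)$ of the selected vectors have equal norm. After division by this norm they lie in $S$, and their squared distances are at least

$$\frac{D/4}{4r^2\cdot4kD}=\frac1{64kr^2}\ge9\varepsilon .$$

If $\varepsilon_k$ is small, then $D$ is large enough that $e^{D/8}/(16kD^3)\ge e^{D/16}$, and $D\ge c_k\varepsilon^{-k/2}\ln n$. □

**Theorem 10** *Fix $k\ge1$, and let $G=S_{n,k}$ with $n\ge2$. Then,*

1. *For $0<\varepsilon\le1$, every $G$-invariant monotone norm has an $\varepsilon$-approximation with at most $n^{C_k\varepsilon^{-k/2}}$ pieces, and a linear $\varepsilon$-model of at most this size.*

2. *For $0<\varepsilon\le\varepsilon_k$ and $n\ge\varepsilon^{-k}$, every $\varepsilon$-approximation of the Euclidean norm has at least $n^{c_k\varepsilon^{-k/2}}$ pieces. Moreover, some $G$-invariant monotone norm has no $\varepsilon$-model, linear or not, of size less than $n^{c_k\varepsilon^{-k/2}}$.*

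**Proof:** Theorem 5 and Lemma 8 give an approximation $\hat\gamma=\max_{y\in Y}\varphi_y$ with $|Y|$ as claimed. Each $\varphi_y(u)$ is the value of an assignment problem with profits $y_j^\top u_i$. By linear programming duality, $\hat\gamma(u)\le t$ holds if and only if there are $\alpha^y,\beta^y\in\mathbb R^n$ with

$$\sum_{i=1}^n(\alpha^y_i+\beta^y_i)\le t,\qquad \alpha^y_i+\beta^y_j\ge y_j^\top u_i\quad(i,j=1,\dots,n),\qquad y\in Y. \tag{8}$$

For $t=1$ this is a linear $\varepsilon$-model with $m+2n|Y|$ variables and $(n^2+1)|Y|$ inequalities. Enlarging $C_k$ proves Part 1. Part 2 follows from Lemma 9 and Theorems 5 and 7, after decreasing $c_k$ and $\varepsilon_k$. □

**Corollary 11** *Let $\gamma$ be a monotone norm invariant under $S_{n,k}$, with $n\ge2$, and let $0<\varepsilon\le1$. Consider the problem of minimizing $t$ subject to (8), $x\in K$, and $(d_1(x),\dots,d_m(x))\le u$. Any optimal solution of this problem solves (1) within a factor $1+\varepsilon$.*

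**Proof:** Write $d=(d_1,\dots,d_m)$. Every feasible point satisfies $\gamma(d(x))\le\gamma(u)\le(1+\varepsilon)t$. Conversely, every $x'\in K$ extends to a feasible point with $t=\hat\gamma(d(x'))\le\gamma(d(x'))$. □

The logarithmic barrier of (8) has parameter $(n^2+1)|Y|$, so no barrier specific to $\gamma$ has to be found. If $K$ and the $d_j$ are polyhedral, the problem in Corollary 11 is a linear program.

## 5 Existence of Polynomial Models

We now show that, among transitive groups, polynomial models exist only for the reason found in Section 4. Standard facts on permutation groups are taken from [7].

**Definition 4** *The* width *$\kappa(G)$ is the least divisor $k$ of $m$ such that, after a suitable numbering of the goals, $G$ contains $A_{m/k,\,k}$.*

Since $A_{1,m}$ is trivial, $\kappa(G)\le m$. Our first two lemmas describe the obstructions to small models.

**Lemma 12** *If $H$ is a group of permutations of $n\ge2$ coordinates and $|H|\le4^n$, then $P_H(1/512)\ge2^n$.*

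**Proof:** Let $\delta=1/512$, and let $Z$ be a maximal $\delta$-separated set of nonnegative unit vectors in $\mathbb R^n$. Under $H$ and sign changes, $Z$ has at most $8^n|Z|$ images. The balls of radius $2\delta$ about them cover the shell $1-\delta\le\|v\|\le1+\delta$. Comparing volumes gives

$$8^n|Z|\,(2\delta)^n\ge(1+\delta)^n-(1-\delta)^n\ge2\delta .$$

Thus $8^n|Z|\ge256^{n-1}\ge16^n$. □

**Lemma 13** *There are absolute constants $\delta_0,c,b_0>0$ with the following property. If $G$ preserves a partition into $l\ge b_0$ blocks of size $b\ge b_0$, then $\ln P_G(\delta_0)\ge c\ln b\,\ln l$.*

**Proof:** Apply Lemma 9 with $k=1$ and a sufficiently small fixed $\varepsilon$. This gives an absolute $\delta\in(0,1)$ such that, for all large $b$, there is a set $T$ of $b$ nonnegative unit vectors in $\mathbb R^b$ which is $\delta$-separated under $S_b$.

Fix an integer $R>1$ with $2/(R-1)\le\delta^2/8$. Let $J$ be the largest integer with $R^{2J}\le l$. For $l\ge R^2$ we have $J\ge\ln l/(4\ln R)$. Choose disjoint sets of blocks $I_0,\dots,I_{J-1}$ with $|I_j|=R^{2j}$. For a word $\tau\in T^J$, define $z^\tau\in S$ by placing $J^{-1/2}R^{-j}\tau_j$ in every block of $I_j$, and zero elsewhere.

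Let $\tau,\tau'$ differ in at least $J/2$ positions, and let $g\in G$. We bound $(z^\tau)^\top gz^{\tau'}$ block by block.

* For $j\ne j'$, at most $R^{2\min(j,j')}$ blocks are mapped from $I_{j'}$ into $I_j$. They contribute at most $R^{-|j-j'|}/J$. The sum over all $j\ne j'$ is at most $2/(R-1)\le\delta^2/8$.
* The blocks mapped from $I_j$ into $I_j$ contribute at most $1/J$. If $\tau_j\ne\tau'_j$, they contribute at most $(1-\delta^2/2)/J$. The sum over all $j$ is at most $1-\delta^2/4$.

By (2), $\rho_G(z^\tau,z^{\tau'})\ge\delta/2=:\delta_0$.

At most $2^Jb^{J/2}$ words differ from a given one in fewer than $J/2$ positions. For $b\ge16$, greedy selection thus yields at least $(\sqrt b/2)^J\ge b^{J/4}$ words as required. □

The third lemma turns permutations of blocks into permutations of individuals. It is a finite counterpart of a splitting result from model theory [28], and we include a direct proof.

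**Lemma 14** *Let the goals be partitioned into $n\ge4k+1$ blocks of size $k$. Let $H$ be a group which permutes the blocks and induces every even permutation of them. Then the goals in each block can be labelled $1,\dots,k$ so that $H\supseteq A_{n,k}$.*

**Proof:** By Bertrand's postulate there is an odd prime $p$ with $k<p\le2k+1$. Let $\pi$ be any $p$-cycle of blocks. Since $p$ does not divide $k!$, some power of $\pi$ has $\pi$ as its $k!$-th power. Lift that power to $H$ and raise the lift to the power $k!$. The result $h_\pi$ induces $\pi$ and fixes every goal outside the blocks moved by $\pi$. It has order $p$, because the $p$-th power of the lift maps each block to itself.

As $2p-1\le n$, there are two $p$-cycles $\pi,\pi'$ with exactly one common block. Label this block, and transport its labels by the powers of $h_\pi$ and of $h_{\pi'}$. This is consistent because both have order $p$. Label the other blocks arbitrarily. Both elements now preserve labels, and so does their commutator $s$. The commutator of two cycles with one common point is a 3-cycle. Thus $s$ is a label-preserving 3-cycle $(i\ i'\ i'')$ of blocks, and it fixes all goals outside these three blocks.

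Keep the labels on $i,i',i''$. For every other block $j$, choose a $p$-cycle $\pi$ which maps $i$ to $j$ and fixes $i',i''$; this is possible since $p\le n-2$. Relabel $j$ by transporting the labels of $i$ through $h_\pi$. Then $h_\pi sh_\pi^{-1}$ is the label-preserving 3-cycle $(j\ i'\ i'')$, and it fixes all other goals. Together with $s$, these 3-cycles generate $A_{n,k}$. □

We need two more published results. A primitive group of degree $n$ that does not contain the alternating group $A_n$ has order less than $4^n$ (Praeger and Saxl [21]). A subgroup of a finite power of a nonabelian finite simple group that projects onto every factor is a direct product of diagonal subgroups (Scott [25]). In particular, it has a subgroup that projects isomorphically onto every factor.

**Theorem 15** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds for every transitive group $G$ on $m\ge2$ goals, with $\kappa=\kappa(G)$.*

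1. *For $0<\varepsilon\le1$, every $G$-invariant monotone norm has a linear $\varepsilon$-model of size at most $m^{C(\kappa,\varepsilon)}$, where the exponent depends only on $\kappa$ and $\varepsilon$.*

2. *Some $G$-invariant monotone norm has no $\varepsilon_0$-model of size less than $m^{c\ln\kappa}$.*

**Proof:** For Part 1, let $k=\kappa$ and $n=m/k$. If $n<8/\varepsilon$, then $m$ is bounded in terms of $\kappa$ and $\varepsilon$, and Theorem 5 for the trivial group gives a linear model of bounded size.

Assume now $n\ge8/\varepsilon$. Let $u\ge0$ and let $\pi$ be an odd permutation of the individuals. Take $w\in B^\circ$ with $w^\top\pi u=\gamma(\pi u)$. Obtain $w'\in B^\circ$ from $w$ by setting to zero the two individuals that contribute least to $w^\top\pi u$. Their transposition $\tau$ fixes $w'$, and $\tau\pi\in G$. Hence

$$(1-2/n)\,\gamma(\pi u)\le w'^\top\pi u=w'^\top\tau\pi u\le\gamma(\tau\pi u)=\gamma(u).$$

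The $S_{n,k}$-invariant monotone norm $\gamma'(u)=\max_{\pi\in S_{n,k}}\gamma(\pi u)$ therefore satisfies $\gamma\le\gamma'\le(1+\varepsilon/3)\gamma$ on $\mathbb R^m_+$. Take the $\varepsilon/3$-approximation of $\gamma'$ from Theorem 10. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, system (8) with $t=1+\varepsilon/3$ is a linear $\varepsilon$-model of $\gamma$.

For Part 2, define $\varepsilon_0$ by $3\sqrt{\varepsilon_0}=\min\{\delta_0,1/512\}$. Every model has size at least $m$, so we may assume that $\kappa$, and hence $m$, exceeds a large absolute constant. By Theorem 7 it suffices to prove

$$\ln P_G(3\sqrt{\varepsilon_0})\ge c'\ln m\,\ln\kappa \tag{9}$$

for an absolute $c'>0$.

Put $t=\kappa^{1/5}$. Take a maximal chain of $G$-invariant partitions, from the partition into singletons to the partition with one block. By transitivity, each partition has blocks of equal size. If one of them has $l\ge t$ blocks of size $b\ge t$, then $\ln b\,\ln l\ge\frac1{10}\ln m\ln\kappa$, and (9) follows from Lemma 13.

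Otherwise, call *fine* the last partition whose block size $b$ is less than $t$, and call the next one *coarse*. The coarse partition has $l<t$ blocks. Each consists of $n$ fine blocks, where

$$k:=bl<\kappa^{2/5}\le m^{2/5},\qquad n=m/k>m^{3/5}.$$

Since $m$ is large, $n\ge\max\{7,4k+1\}$ and $n!/2>l!$. By maximality of the chain, the stabilizer of a coarse block $\Omega$ induces a primitive group $H$ on the $n$ fine blocks in $\Omega$.

We claim that $H$ does not contain $A_n$. Suppose it does. The subgroup $G_0$ that maps every coarse block to itself is normal in $G$ and has index at most $l!$. On the fine blocks of $\Omega$ it induces a nontrivial normal subgroup of $H$, which must contain $A_n$. By conjugation, the same holds in every coarse block. The commutator subgroup of $G_0$ thus acts on the fine blocks as a subgroup of $(A_n)^l$ that projects onto every factor.

By Scott's result, this action has a subgroup that projects isomorphically onto every factor. For $n\ge7$, all automorphisms of $A_n$ come from renumbering the points. We can therefore number the fine blocks in each coarse block by $1,\dots,n$ so that this subgroup acts in the same way in all of them. Unite the fine blocks with equal numbers. This gives $n$ blocks of size $k$, on which a subgroup of $G$ induces $A_n$. Lemma 14 now yields $\kappa\le k<\kappa^{2/5}$, a contradiction.

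Hence $|H|<4^n$, and Lemma 12 gives $2^n$ nonnegative unit vectors $z\in\mathbb R^n$ that are $1/512$-separated under $H$. Map each of them into $S$ by placing $z_i/\sqrt b$ on all goals of the $i$-th fine block of $\Omega$, and zero outside $\Omega$. This map preserves inner products. Elements of $G$ that move $\Omega$ give inner product zero, and the others act through $H$. By (2), $P_G(1/512)\ge2^n\ge2^{m^{3/5}}$. As $\kappa\le m$, this proves (9). □

**Corollary 16** *For a family of transitive groups, the following statements are equivalent.*

1. *For each fixed $\varepsilon>0$, all invariant monotone norms have linear $\varepsilon$-models of size bounded by a polynomial in $m$.*

2. *All invariant monotone norms have $\varepsilon_0$-models, linear or not, of size bounded by a polynomial in $m$.*

3. *The widths of the groups are bounded.*

### 5.1 Particular Cases

**Example 1** For a cyclic plan with $m$ periods, $|G|=m$. For a complete network on $v\ge3$ facilities, $m=v(v-1)/2$ and $|G|=v!$. In both cases $|G|\le4^m$. By Lemma 12 and Theorem 7, some invariant monotone norm needs $\varepsilon_0$-models of size $2^{\Omega(m)}$. By [21], the same holds for every primitive group not containing $A_m$. □

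**Example 2** Consider $l$ interchangeable departments, each with $b$ goals that can be permuted freely. By Lemma 13 and Theorem 7, for large $b$ and $l$ some invariant monotone norm needs $\varepsilon_0$-models of size $e^{\Omega(\ln b\ln l)}$. This is superpolynomial as soon as both $b$ and $l$ grow.

On the other hand, let $\gamma(u)=\tilde\gamma(\gamma_1(u_1),\dots,\gamma_l(u_l))$ be a composite norm as in [5], with all constituents symmetric and monotone. Approximate each constituent with accuracy $\varepsilon/3$ and chain the systems (8). This gives a linear $\varepsilon$-model of size $m^{O(1/\sqrt\varepsilon)}$. For hierarchies, the composite form thus provides something that symmetry alone does not. □

**Example 3** The norms of Theorem 7 are found by counting. We now give a symmetric norm that can be evaluated in polynomial time, but has no *linear* models of size polynomial in $m$ and $1/\varepsilon$.

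Let $v\ge4$ be even, $m=v(v-1)/2$, and let $\Pi\subseteq[0,1]^m$ be the matching polytope of the complete graph on $v$ nodes. Braun and Pokutta [3], extending [23], showed that every polytope between $\Pi$ and $(1+\frac1{2v})\Pi$ needs $2^{\Omega(v)}$ inequalities in any linear extended formulation.

Put $X_j=\sum_{i\le j}(m-i+1)\le m^2$, and let $T_j(u)$ be the sum of the $j$ largest components of $u$. The set

$$B=\{u\ge0\mid \exists\,s\in\Pi:\ T_j(u)\le X_j+s_j/4,\ \ j=1,\dots,m\}$$

defines a symmetric monotone norm. Evaluating it is a linear program over the conic hull of $\Pi\times\{1\}$, which is solvable in polynomial time [10].

For $s\in[0,2]^m$ and $s_0=0$, put $u(s)_j=m-j+1+(s_j-s_{j-1})/4$. This vector is positive and nonincreasing, so $T_j(u(s))=X_j+s_j/4$. Let $M$ be a linear $\varepsilon$-model for $\varepsilon=m^{-4}/10$. Then $\Pi'=\{s\in[0,2]^m\mid u(s)\in M\}$ contains $\Pi$.

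Conversely, each $s\in\Pi'$ satisfies $s\le(1+\varepsilon)s'+4\varepsilon m^2\mathbf 1$ for some $s'\in\Pi$. Since $\Pi$ is closed downwards in $\mathbb R^m_+$ and contains $\mathbf 1/m$, we get $\Pi'\subseteq(1+5\varepsilon m^3)\Pi\subseteq(1+\frac1{2v})\Pi$. Hence $M$ has size $2^{\Omega(\sqrt m)}$. □

## 6 Conclusions

For any group of symmetries, the worst-case number of ordered sums needed to approximate a monotone norm is governed by the Hellinger packing numbers of the share vectors. The same numbers bound the worst-case size of quadratically constrained models from below.

For anonymous individuals with a fixed number $k$ of goals each, small $\varepsilon$ and $n\ge\varepsilon^{-k}$, the optimal size is $n^{\Theta(\varepsilon^{-k/2})}$. Linear inequalities attain it, and self-scaled cones can improve at most the constant in the exponent.

Among transitive groups, bounded width is necessary and sufficient for polynomial models at every fixed accuracy. The constants in the exponent, and the classification of intransitive groups, remain open.
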